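\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pe}{\widetilde\pi}
\newcommand{\pu}{\pi^{\mathrm{unif}}}
\newcommand{\pl}{\pi^{\mathrm{list}}}
\newcommand{\pd}{\pi^{\mathrm{det}}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\kl}{kl}

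\title{The Price of Loss Minimization in\\ Learning to Answer from Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-12mm}

\begin{abstract}
We study how many demonstrations are needed to learn to answer questions by minimizing a loss, when many answers may be correct and only the reward is assumed to lie in a small class $\cR$. \citet{joshi} showed that reward hedging needs $O(\log|\cR|/\eps)$ correct demonstrations, and that two natural maximum likelihood estimators fail. We determine what the best possible loss can guarantee. If small excess risk is to imply error at most $\eps$, then reaching that excess risk takes $\widetilde\Omega(\log|\cR|\log|\cY|/\eps^2)$ demonstrations in the worst case, where $\cY$ is the answer space. This holds for every loss, model and training algorithm, and a penalized likelihood attains it. For arbitrary demonstrators the tight rate has $\eps^4$ in place of $\eps^2$. Minimizing $T$ losses in sequence lowers the dependence on the answer length to $(\log|\cY|)^{1/T}$, and this exponent is optimal. Thus logarithmically many rounds of likelihood maximization match reward hedging up to logarithmic factors, while some reward classes of VC dimension two admit no reduction to any fixed number of losses.
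\end{abstract}

\section{Introduction}\label{sec:intro}
A theorem has many proofs and a specification has many implementations. A model that is fine-tuned on examples of such answers only has to produce one good answer to each new question. Following \citet{joshi}, we draw questions $x\in\cX$ from a distribution $\cD$ and answers $y\in\cY$ from an arbitrary demonstrator $\pe(\cdot\mid x)$. An unobserved reward $r$ from a known class $\cR\subseteq[0,1]^{\cX\times\cY}$ gives each policy a value $V_r(\pi)=\E_{x\sim\cD}\E_{y\sim\pi(\cdot\mid x)}r(x,y)$. The goal is a policy $\widehat\pi$ with
\begin{equation}\label{eq:goal}
V_r(\widehat\pi)\ge V_r(\pe)-\eps .
\end{equation}
We write $d=\log_2|\cR|$ for the description length of the reward and $L=\log_2|\cY|$ for the length of an answer.

\paragraph{Reward Hedging and Loss Minimization.}
\citeauthor{joshi} achieve \eqref{eq:goal} with $O(d/\eps)$ optimal demonstrations, or $O(d/\eps^2)$ arbitrary ones, by an online procedure that hedges over rewards. They also show that maximum likelihood fails over two policy classes built from $\cR$. They close by asking when, and why, hedging is a real alternative to likelihood training.

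Two failed estimators leave room for a simple repair. One could try a better policy class, a regularizer, or a different loss, as \citet{dhanakshirur} do with an entropy term. The usual justification for such a method has two steps: training brings the population loss close to its minimum, and every model that close to the minimum is good. We determine how far any method justified in this way can go.

\paragraph{Our Results.}
Table~\ref{tab:results} summarizes the rates.
\begin{itemize}
\item In Section~\ref{sec:lower}, we show that \textbf{every single loss pays a factor of the answer length and squares the dependence on accuracy} (Theorem~\ref{thm:lower}). The loss may be nonconvex, unbounded, and tailored to $\cR$ and $\cD$. The proof rests on a general bound on the entropy of learnable losses (Theorem~\ref{thm:entropy}).
\item In Section~\ref{sec:upper}, we show that \textbf{penalized likelihood is optimal among all losses}, up to logarithmic factors. Repeating it $O(\log(L/\eps))$ times recovers the rate of reward hedging up to such factors (Theorem~\ref{thm:upper}).
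\item In Section~\ref{sec:stages}, we show that \textbf{repetition is necessary} (Theorem~\ref{thm:stages}). The cost of using only $T$ losses is governed by the $T$-th root of a Littlestone-type dimension, which is infinite already for threshold rewards.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Rule} & \textbf{Optimal demonstrator} & \textbf{Arbitrary demonstrator}\\
\hline
Reward hedging & $O(d/\eps)$ & $O(d/\eps^2)$\\
\hline
Best single loss & $\widetilde\Theta(dL/\eps^2)$ & $\widetilde\Theta(dL/\eps^4)$\\
\hline
$T$ losses, upper bound & $\widetilde O\big(T^2(d/\eps)(L/\eps)^{1/T}\big)$ & $\widetilde O\big(T^2(d/\eps^2)(L/\eps^2)^{1/T}\big)$\\
\hline
$T$ losses, lower bound & $\widetilde\Omega(L^{1/T})$ & $\widetilde\Omega(L^{1/T})$\\
\hline
\end{tabular}
\caption{Worst-case sample complexity at constant confidence, per loss in the last two rows. The first row is due to \citet{joshi}. Tildes hide logarithms of $d,L,T$ and $1/\eps$. The lower bounds allow $L$ to be exponential in $d$; see Theorems~\ref{thm:lower} and~\ref{thm:stages} for the exact ranges.}
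\label{tab:results}
\end{table}

\paragraph{Relationship to Surrogate Losses.}
The two-step justification is that of calibrated surrogates \citep{bartlett} and learning reductions \citep{beygelzimer}. The lower bounds we know in that literature restrict the form of the surrogate. Ours concern the number of samples and apply to all surrogates. They do not say that every exact empirical minimizer fails, and no such statement can hold (Section~\ref{sec:covers}). We discuss earlier work in Section~\ref{sec:comparison}.

\section{Setting and Problem Definition}\label{sec:setting}
A \emph{source} is a joint distribution $P=\cD\times\pe$, which we take to have finite support. Let $c_r(x,y)=\sup_{y'}r(x,y')-r(x,y)$ be the cost of an answer, and let $C_r(\pi)=\E_{\cD\times\pi}c_r$ be the suboptimality of a policy. Fix $\eps\in(0,1]$ and $\Delta\in[0,1]$. A pair $(P,r)$ is \emph{admissible} if $r\in\cR$ and $C_r(\pe)\le\Delta$. So $\Delta=0$ means optimal demonstrations and $\Delta=1$ means arbitrary ones. Put
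\[
\kappa=\frac{\eps+\Delta}{\eps^2}.
\]
In this notation reward hedging uses $O(d\kappa)$ samples. The letters $c$ and $C$ without subscripts denote positive universal constants.

\begin{definition}[Loss Problem]
A loss problem consists of a set $\Theta$, a loss $\ell:\Theta\times\cX\times\cY\to\mathbb R\cup\{+\infty\}$ and a tolerance $\tau>0$. Let
\[
\cL_P(\theta)=\E_{(x,y)\sim P}\,\ell(\theta;x,y),\qquad H(P)=\inf_{\theta\in\Theta}\cL_P(\theta).
\]
We say that $\theta$ \underline{fits} $P$ if $H(P)$ is finite and $\cL_P(\theta)\le H(P)+\tau$.
\end{definition}

\begin{definition}[Learning by Loss Minimization]\label{def:reduction}
A \underline{$T$-stage reduction} assigns a loss problem to each history $(\theta_1,\dots,\theta_{t-1})$ with $t\le T$, and a policy to each complete history $(\theta_1,\dots,\theta_T)$. A history fits $P$ if each entry fits $P$ in its own problem. The reduction learns $\cR$ with $m$ samples per stage if there is a randomized algorithm such that, for every admissible $(P,r)$:
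\begin{enumerate}
\item[(i)] \textbf{Calibration.} The policy of every complete history that fits $P$ satisfies \eqref{eq:goal}.
\item[(ii)] \textbf{Learnability.} Given an incomplete history that fits $P$ and $m$ fresh samples from $P$, the algorithm returns a next entry that fits $P$ with probability at least $2/3$.
\end{enumerate}
We write $m_T(\cR,\eps,\Delta)$ for the least such $m\ge1$ over all $T$-stage reductions.
\end{definition}

\subsection{What the Definition Covers}\label{sec:covers}
For $T=1$, the parameter can be the weights of any model, and the policy can be any function of it. The loss can contain regularizers and expectations over the model's own answers. Everything may depend on $\cR,\eps,\Delta$ and $m$, and the algorithm need not minimize the empirical loss. Larger $T$ covers alternation between discriminating and planning, when only the approximate optimality of each discriminator is used. Indeed, a discriminator against $\pi$ minimizes the loss $\E_{y'\sim\pi(\cdot\mid x)}r(x,y')-r(x,y)$ over $r$.

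Some condition on the population loss is needed for the question to have content. Let $\theta$ range over joint distributions and take $\ell=-\ln\theta(x,y)$. The empirical minimizer is then the empirical distribution, and the map from $\theta$ to a policy can run reward hedging on it. In this sense every order-invariant learner minimizes a training loss. Definition~\ref{def:reduction} asks that low loss be the reason for success.

\section{Why Can No Single Loss Match Reward Hedging?}\label{sec:lower}
\begin{theorem}[Lower Bound for Every Loss]\label{thm:lower}
Let $\eps\le1/40$ and $\Delta\in[0,1]$. Let $d\ge4$ and $L\ge1$ be integers with $C\log^2d\le\kappa L\le2^{d/2}$. There is a binary reward class with $|\cR|\le2^d$ and $|\cY|=2^L$ such that
\[
m_1(\cR,\eps,\Delta)\ \ge\ c\,\frac{d\,L\,\kappa^2}{\log^2(dL\kappa)} .
\]
This holds even if calibration and learnability are required for only one known question distribution.
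\end{theorem}

The proof, in Appendix~\ref{app:lower}, bounds the concave function $H$ from both sides. This function is the generalized entropy of the loss \citep{grunwald}. For log-loss over all policies it is the conditional Shannon entropy. In all lower bounds we rescale the loss so that $\tau=1$.

\subsection{Calibrated Losses Have Large Entropy}\label{sec:warmup}
Consider one question and $\cY=\{\pm1\}^L$. Let $\cR$ consist of the constant reward $1$ and the $2L$ rewards $\ind\{y_i=b\}$, and let $\eps<1/2$. Start with the uniform demonstrator and fix its bits at random, one at a time. Each step splits a source $P$ into two sources $P^+$ and $P^-$, which are always correct for opposite rewards. No policy is good for both, so no parameter fits both. Since risk is linear in the source,
\[
H(P)\ \ge\ \tfrac12H(P^+)+\tfrac12H(P^-)+\tfrac12 .
\]
Hence the entropy of the uniform demonstrator exceeds that of a random deterministic one by at least $L/2$ on average. Only one bit matters to the true reward, but the loss has to charge for all of them.

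\subsection{Learnable Losses Have Small Entropy}
The next theorem does not mention rewards. It says that the entropy of a learnable loss is at most about the number of samples \emph{per question}. We write $H(\pi)$ for $H(\cD\times\pi)$.

\begin{theorem}[Entropy Bound]\label{thm:entropy}
Let $\cD$ be uniform on $M$ questions, and let $2\le|\cY|\le2^L$ for an integer $L$. Suppose that $\tau=1$ and that, for every demonstrator, an algorithm finds a fitting parameter from $m$ samples with probability at least $2/3$. Then there is a law $\omega^+$ on answer distributions with the following property.

Make each question \emph{active} independently with probability $1/2$, and give each inactive question an independent answer distribution drawn from $\omega^+$. Extend this to a policy $\pu$ by answering uniformly on active questions. Extend it to a policy $\pd$ by answering each active $x$ with $f(x)$, where the $f(x)$ are independent and uniform in $\cY$. Then
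\[
\E\big[H(\pu)-H(\pd)\big]\ \le\ C\Big(1+\frac mM\Big)\log^2(2mML).
\]
\end{theorem}

The proof is in Appendix~\ref{app:entropy}. First, the algorithm cannot tell a uniform demonstrator from one that uses a random list of polynomially many answers, so the two have nearly the same entropy. Second, a random walk shrinks the list to one answer in about $m/M$ steps, up to logarithmic factors, each too small to detect reliably at a single question. The inactive questions are held in the middle of this walk. This lets us take a step at many questions at once while losing only a constant amount of entropy.

For Theorem~\ref{thm:lower} we build a class with $M\approx d\kappa$ questions on which calibration forces entropy of order $L\kappa$. Theorem~\ref{thm:entropy} then gives $m\gtrsim ML\kappa$ up to logarithmic factors.

\section{Learning Algorithms}\label{sec:upper}
Let $\cR$ and $\cY$ be finite, with $|\cY|\ge2$, and write $\mathbf c(x,y)=(c_r(x,y))_{r\in\cR}$. For a policy $\pi$ and weights $w\in[0,\infty)^\cR$, define the tilted policy
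\[
\pi^w(y\mid x)=\pi(y\mid x)\,e^{-\langle w,\mathbf c(x,y)\rangle}/Z_w(x),
\]
where $Z_w(x)$ normalizes. This is the maximum entropy family of \citet{ziebart}. Unlike the two classes for which \citeauthor{joshi} prove failure, it weighs many candidate rewards at once.

\begin{algorithm}[t]
\caption{Penalized Likelihood in $T$ Stages}\label{alg:mle}
\textbf{Input:} A finite class $\cR$, and $\eps,\Delta,T$.
\begin{itemize}
\item Set $\eta=\frac{\eps}{16T}$, \ $\gamma=\frac{\eta}{\eps+\Delta}$, \ $w_0=\frac1{16\kappa|\cR|}$, \ $\alpha=\eta\big/\big(1+\ln(1+\frac{3L}{\eta w_0})\big)$, and
\[
\Psi(w)=\alpha\sum_{r\in\cR}(w_r+w_0)\ln(1+w_r/w_0).
\]
\item Let $\pi_0$ be uniform. For $t=1,\dots,T$:
\begin{enumerate}
\item On fresh demonstrations, find the $\widehat w\ge0$ that minimizes the average of
\[
\ell_t(w;x,y)=-\ln\pi_{t-1}^w(y\mid x)+(2t-1)\sum_{r\in\cR}w_r\big(\gamma c_r(x,y)+\eta\big)+\Psi(w).
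\]
\item Set $\pi_t=\pi_{t-1}^{\widehat w}$.
\end{enumerate}
\item \textbf{Output} $\pi_T$.
\end{itemize}
\end{algorithm}

Each stage of Algorithm~\ref{alg:mle} is a convex problem. The linear penalty discourages weight on rewards that the demonstrations violate, which gives the faster rate for small $\Delta$. The entropic penalty $\Psi$ makes the minimizer stable.

\begin{theorem}[Guarantee for Penalized Likelihood]\label{thm:upper}
The losses of Algorithm~\ref{alg:mle}, with tolerances $\tau_t=L(4\kappa L)^{-t/T}$, form a $T$-stage reduction that learns $\cR$ by empirical minimization with
\[
m=O\Big(T^2\,\kappa\,(\kappa L)^{1/T}\,\log\big(2|\cR|T\kappa L\big)\Big)
\]
samples per stage. With $Tm$ samples per stage, the output satisfies \eqref{eq:goal} for every admissible $r$ simultaneously, with probability at least $2/3$.
\end{theorem}

See Appendix~\ref{app:upper} for the proof. It tracks how much penalized log-likelihood a further tilt could still gain. This quantity starts at $L$, and each stage divides it by about $m/(d\kappa)$. Once it is at most $1/(4\kappa)$, the policy is good.

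For $T=1$ the bound is $\widetilde O(dL\kappa^2)$, which matches Theorem~\ref{thm:lower}. For $T=\lceil\ln(4\kappa L)\rceil$ the total number of samples is $\widetilde O(d\kappa)$, the rate of reward hedging.

\begin{remark}[Pretraining]
The proof uses $|\cY|$ only to bound the log-likelihood that can be gained over $\pi_0$. If $\pi_0$ is a pretrained policy with full support, then $L$ can be any number at least $1$ that is promised to bound $\E_xD_{\mathsf{KL}}(\pe(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x))$.
\end{remark}

\section{Comparison with Earlier Work}\label{sec:comparison}
\paragraph{Learning from Demonstrations.}
Matching a demonstrator on a class of rewards goes back to \citet{abbeel} and \citet{syed}. Recent work on the model of \citeauthor{joshi} treats infinite classes \citep{pour,hanneke,dewasurendra} and multiple responses \citep{chakraborty}, for unrestricted learners. \citeauthor{joshi} report a rate of $\widetilde O(dL/\eps^4)$ for an adaptation of the iterative method of \citet{moulin}. Theorem~\ref{thm:upper} obtains that rate from one convex problem and improves it to $\widetilde O(dL/\eps^2)$ for optimal demonstrators.

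\paragraph{Surrogate Losses.}
\citet{ramaswamy} bound the dimension of calibrated convex surrogates. Closest in aim to Theorem~\ref{thm:lower}, \citet{osokin} weigh the calibration of a surrogate against the cost of minimizing it, for particular convex surrogates in structured prediction.

\paragraph{Losses and Discriminators.}
\citet{alvarez} and \citet{blasiok} observe that a successful discriminator yields a model with lower loss, so that near-minimizers fool discriminators. Our calibration step is this observation. \citet{casacuberta} prove that, for binary labels, fooling a class and agnostically learning it are equivalent under efficient oracle reductions. Our results measure the statistical cost of limiting the number of such calls to a loss minimizer. When $|\cY|=2$ and $\Delta=1$, goal \eqref{eq:goal} for our hard class is multiaccuracy with respect to the tests $r(x,+1)-r(x,-1)$. So obtaining multiaccuracy for $2^d$ tests from one loss takes $\widetilde\Omega(d/\eps^4)$ samples.

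\paragraph{Techniques.}
The upper bound combines regularized maximum entropy estimation \citep{dudik}, the stability of regularized minimizers \citep{shalev}, and re-centering in the spirit of recursive regularization \citep{allenzhu}. Testing a concave function along martingales is classical in Banach space geometry \citep{pisier}.

\section{Minimizing Several Losses in Sequence}\label{sec:stages}
We now show that the exponent $1/T$ is optimal. Let $\cR$ be binary. A \emph{conflict tree} at a question $x$ is a complete binary tree whose edges carry rewards and whose leaves carry answer distributions. Sibling edges must have no correct answer in common at $x$. Each leaf must be supported on answers that are correct for all rewards on its path. Let $\lambda(\cR)$ be the supremum of the depths of conflict trees. If $\cR$ is closed under $r\mapsto1-r$, this is the largest dimension, in the sense of \citet{littlestone}, of the answers to one question viewed as functions on $\cR$.

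\begin{theorem}[Lower Bound for $T$ Losses]\label{thm:stages}
Let $\cR$ be a binary class that contains the constant reward $1$ and has a conflict tree of depth $\lambda\ge2$. For all $\eps<1/2$, $\Delta\in[0,1]$ and $T\ge1$,
\[
m_T(\cR,\eps,\Delta)\ \ge\ c\,\lambda^{1/T}/\log^2\lambda .
\]
\end{theorem}
\begin{proof}
Take a reduction with $m$ samples per stage. We may assume $m\le\lambda$. Identify each node of a conflict tree with the average of the leaves below it. Every source is admissible with the constant reward.

Suppose that the current history fits all mixtures of the leaves of a conflict tree of depth at most $\lambda$. Then the next loss is learnable on these mixtures. Treat each leaf as a single answer, whose loss is the expected loss under that leaf. Theorem~\ref{thm:entropy} with $M=1$ shows that $H$ at the root exceeds its average over the leaves by at most $\Gamma=\lceil Cm\log^2\lambda\rceil$.

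Let the depth be $12\Gamma k$ for an integer $k\ge1$, and cut the tree into $4\Gamma$ bands of $3k$ levels. In some band the average of $H$ drops by at most $1/4$. Hence some node $v$ has $H(v)$ at most $1/4$ above the average over its descendants $3k$ levels below. Choose $\theta$ with excess risk at most $1/4$ at $v$. Its average excess risk over these descendants is at most $1/2$, so it fits at least half of them. By Lemma~\ref{lem:tree}, those it fits include the leaves of a conflict tree of depth $k$. Excess risk is convex in the source, so the extended history fits all mixtures of these new leaves.

If $\lambda\ge(12\Gamma)^T$, we can start from depth $(12\Gamma)^T$ and do this $T$ times. We end with one complete history that fits both leaves of a tree of depth one. The two leaves have value $1$ under rewards with no common correct answer. The output policy has value at most $1/2$ under one of these rewards, contradicting calibration. Thus $12\Gamma>\lambda^{1/T}$.
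\end{proof}

\begin{corollary}\label{cor:classes}
Let $\eps<1/2$.
\begin{enumerate}
\item[(a)] Let $\cR$ be any finite binary class that is closed under complement, contains the constants, and has $\lambda(\cR)\ge2$. Then $m_T$ equals $\lambda(\cR)^{1/T}$ up to factors polynomial in $\log|\cR|$, $1/\eps$ and $T$.
\item[(b)] For the class of Section~\ref{sec:warmup}, a reduction with $\mathrm{poly}(\log|\cR|)$ samples per stage needs $T=\Omega(\log|\cR|/\log\log|\cR|)$ stages.
\item[(c)] For one question, $\cY=\mathbb N$ and the rewards $\ind\{y\ge a\}$ and $\ind\{y<a\}$, we have $m_T=\infty$ for every $T$. This class has VC dimension two, and repeating one optimal demonstration learns it.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), the rewards along a path are distinct, so $\lambda(\cR)\le|\cR|$, and Theorem~\ref{thm:stages} gives the lower bound. For the upper bound, merge the answers to each question on which all rewards agree. A set of $k$ rewards shattered by the answers gives a conflict tree of depth $k$. By Sauer's lemma at most $(|\cR|+1)^{\lambda(\cR)}$ answers remain per question, and we apply Theorem~\ref{thm:upper}. In (b), $|\cR|=2L+1$ and there is a conflict tree of depth $L$. In (c), binary search gives conflict trees of every depth.
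\end{proof}

\section{Loss Minimization vs Reward Hedging}\label{sec:versus}
\citeauthor{joshi} argue that likelihood training attempts an unnecessarily hard task, namely cloning the demonstrator. Our lower bound shows that, in the worst case, part of this cost is shared by every calibrated loss. A loss fixed in advance must respond to each feature of the answer that some reward might check. Its excess risk therefore adds up the estimation errors of all these features, including those that only reflect the demonstrator's style. Reward hedging only has to control the largest error.

The remedy is to let the objective adapt. The later stages of Algorithm~\ref{alg:mle} still use log-loss, but their penalties are centered at the previous policy. Features that are already matched to within $\eps$ then contribute little to the excess risk. In the worst case, changing the loss can save only logarithmic factors over penalized likelihood, whereas a second stage already replaces $L$ by $\sqrt L$.

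\section{Summary and Open Issues}\label{sec:summary}
The best single loss learns from demonstrations with $\widetilde\Theta(dL\kappa^2)$ samples, against $O(d\kappa)$ for reward hedging. Penalized likelihood attains this rate, and $T$ rounds of it attain the optimal dependence $L^{1/T}$ on the answer length.

\paragraph{Sharper Rates.}
For $T\ge2$ our lower bound is tight in $L$ only. We do not know whether the full product $d\kappa(\kappa L)^{1/T}$ is necessary.

\paragraph{Beyond a Uniform Tolerance.}
Definition~\ref{def:reduction} uses one tolerance for all sources, and this matters. With one question and correct demonstrations, the loss $\ind\{\theta\ne y\}$ ranks every demonstrated answer above every incorrect one, by a margin that can be arbitrarily small. Likewise, a particular minimizer can be better than its excess risk certifies: in Section~\ref{sec:warmup}, unpenalized likelihood over product distributions copies a single correct demonstration. Determining when exact minimizers of natural losses enjoy such an advantage remains open.

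\paragraph{Computation.}
Algorithm~\ref{alg:mle} has one weight per reward and normalizes over $\cY$. Our upper bounds are statistical, and do not give an efficient implementation for large classes.

\appendix
\section{Technical Preliminary Lemmas}\label{app:prelim}
The following three facts are standard.

\begin{lemma}\label{lem:poisson}
Let $\mu,\nu$ be distributions with affinity $a=\sum_z\sqrt{\mu(z)\nu(z)}$. Samples of $\mathrm{Poisson}(n)$ many independent draws from $\mu$ and from $\nu$ are within total variation distance $\sqrt{2n(1-a)}$.
\end{lemma}
\begin{proof}
The two samples have affinity $A=e^{-n(1-a)}$, and total variation is at most $\sqrt{1-A^2}$.
\end{proof}

\begin{lemma}\label{lem:fenchel}
For $u,u'>0$ let $\kl(u,u')=u\ln(u/u')-u+u'$. If $\beta>0$ and $|g|\le\beta$, then
\[
g(u'-u)\le\beta\kl(u,u')+u'g^2/\beta .
\]
\end{lemma}
\begin{proof}
Maximizing over $u$ gives $v(u-u')-\kl(u,u')\le u'(e^v-1-v)$. The right side is at most $u'v^2$ for $|v|\le1$. Take $v=-g/\beta$.
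\end{proof}

\begin{lemma}\label{lem:tree}
A set containing at least half of the leaves of a complete binary tree of depth $3k$ contains the leaves of a subdivided complete binary tree of depth $k$.
\end{lemma}
\begin{proof}
In a tree of depth $h$, a set with no such subtree of depth $k$ has at most $\sum_{i<k}\binom hi$ leaves. This follows by induction, since at most one of the two halves contains a subtree of depth $k-1$. For $h=3k$ the sum is less than $2^{3k-1}$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\subsection{Proof of Theorem~\ref{thm:entropy}: The Entropy Bound}\label{app:entropy}
By assumption $H$ is finite on all policies. It is concave on a polytope, and hence Borel measurable. If one parameter fits both $\pi$ and $\pi'$, then linearity of the risk gives
\begin{equation}\label{eq:share}
H\big((1-p)\pi+p\pi'\big)\le(1-p)H(\pi)+pH(\pi')+1\qquad(0\le p\le1).
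\end{equation}
Call $\pi$ and $\pi'$ \emph{close} if they are within total variation $1/(4m)$ at every question. Their samples of size $m$ are then within $1/4$. Run on $\pi$, the algorithm fits $\pi$ with probability at least $2/3$ and fits $\pi'$ with probability at least $5/12$. So close policies share a fitting parameter and satisfy \eqref{eq:share}. Define
\[
\gap(\pi,\pi')=H\big(\tfrac{\pi+\pi'}2\big)-\tfrac12H(\pi)-\tfrac12H(\pi').
\]

\begin{lemma}[Crude Bounds]\label{lem:crude}
We have $\gap(\pi,\pi')\le16m^2$ for all $\pi,\pi'$. Without changing any excess risk or the quantity in Theorem~\ref{thm:entropy}, we may assume that $\ell\ge0$ and $0\le H\le U:=96m^2M^2L$.
\end{lemma}
\begin{proof}
Let $h_j$ be the value of $H$ at $(1-\frac j{8m})\pi+\frac j{8m}\pi'$. The policies with indices $j-1$ and $j+1$ are close, so $2h_j-h_{j-1}-h_{j+1}\le2$. Thus $h_j+j^2$ is a convex sequence. Comparing $j=0,4m,8m$ gives the first claim.

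Put $K=32m^2$. By concavity, $H$ at any mixture of two policies exceeds the corresponding average by at most twice their gap, and so by at most $K$. Splitting recursively, for a mixture of $k$ policies the difference lies in $[0,K\lceil\log_2k\rceil]$.

Fix a deterministic policy $f_0$. Let $f_0^{x,y}$ be $f_0$ with its answer at $x$ changed to $y$, and define the affine function
\[
A(\pi)=H(f_0)+\sum_{x,y}\pi(y\mid x)\big(H(f_0^{x,y})-H(f_0)\big).
\]
For deterministic $f$ we have the identity of policies $\frac1M\sum_xf_0^{x,f(x)}=\frac1Mf+(1-\frac1M)f_0$. Applying the mixture bound to both sides and multiplying by $M$ gives $|H(f)-A(f)|\le KM^2$. Every policy is a mixture of at most $2^{LM}$ deterministic ones. Therefore
\[
-KM^2\le H-A\le KM^2+KML .
\]
Subtracting a function of $(x,y)$ from the loss replaces $H$ by $H-A+KM^2\in[0,U]$. This changes no excess risk. It does not change $\E[H(\pu)-H(\pd)]$ either, because $\pu=\E_f\pd$.

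Finally, discard the parameters whose risk is infinite under every policy. For each other $\theta$, add constants that sum to zero over $x$ to the functions $\ell(\theta;x,\cdot)$, so that $\min_y\ell(\theta;x,y)$ does not depend on $x$. All risks are unchanged. The common minimum is the risk of $\theta$ under a deterministic policy, so it is nonnegative.
\end{proof}

\begin{lemma}[Truncation]\label{lem:truncate}
Let $B=4mMU^2$. For all $\theta$ and $\pi$, we have $H(\pi)\le\E_{\cD\times\pi}\min\{\ell(\theta;x,y),B\}+2$.
\end{lemma}
\begin{proof}
Let $a$ be the expectation. We may assume $a<U$. By Markov's inequality, at each question $\pi$ gives mass at most $MU/B=1/(4mU)$ to answers with loss above $B$. Let $\pi^-$ be $\pi$ conditioned, at each question, on loss at most $B$. Then $H(\pi^-)\le\cL_{\cD\times\pi^-}(\theta)\le a$. Moreover $\pi^+=\pi^-+U(\pi-\pi^-)$ is a policy, and it is close to $\pi^-$. Since $\pi=(1-\frac1U)\pi^-+\frac1U\pi^+$, inequality \eqref{eq:share} gives $H(\pi)\le a+1+1$.
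\end{proof}

Let $N$ be the least power of two with $N\ge2UB^2$. Draw a list of $N$ independent uniform answers for each active question. Let $\pl$ answer each active question with a uniformly random entry of its list, and agree with $\pu$ elsewhere.

\begin{lemma}[Short Lists]\label{lem:lists}
For every fixed active set and all fixed distributions on the inactive questions, $\E H(\pl)\ge H(\pu)-6$.
\end{lemma}
\begin{proof}
Run the algorithm on $m$ samples from $\pl$. Let $\theta$ be its output and $g=\min\{\ell(\theta;\cdot),B\}$. Condition on the sampled list positions, the sampled answers and $\theta$. The remaining list entries are still independent and uniform. In the difference $\E_{\cD\times\pl}g-\E_{\cD\times\pu}g$, the sampled entries contribute at least $-mB/N\ge-1$. The others contribute a sum with mean zero and variance at most $B^2/N$. By Chebyshev's inequality the difference is at least $-2$, except with probability $1/(2U)$.

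If the difference is at least $-2$ and $\theta$ fits $\pl$, then Lemma~\ref{lem:truncate} gives
\[
H(\pl)\ge\E_{\cD\times\pl}g-1\ge\E_{\cD\times\pu}g-3\ge H(\pu)-5 .
\]
For every choice of lists, $\theta$ fits with probability at least $2/3$. So the lists for which $H(\pl)<H(\pu)-5$ have probability at most $\frac32\cdot\frac1{2U}\le\frac1U$. The claim follows from $0\le H\le U$.
\end{proof}

It remains to compare $\pl$ with $\pd$. Set
\[
J=\lceil50\ln(32m^2)\rceil,\qquad n=\max\{1,\,20Jm/M\}.
\]

\paragraph{A slow walk at one question.}
Start from a random list and split it into two halves. The current answer distribution picks the first half with probability $p$ and the second otherwise, and then picks a uniform entry of that half. Initially $p=1/2$. A step replaces $p$ by $p\pm\sigma$ with equal probabilities, where
\[
u=\min\{p,1-p\},\qquad\sigma=\min\big\{u,\sqrt{u/(16n)}\big\}.
\]
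When $p$ reaches $0$ or $1$, repeat with the surviving half, until one entry remains. The final answer is uniform in $\cY$. The walk has three properties.

First, before each step the answer distribution is the midpoint of its two possible successors.

Second, Poisson$(n)$ samples from the two successors are within total variation $1/2$. Indeed, the affinity of the successors is at least
\[
\sqrt{p^2-\sigma^2}+\sqrt{(1-p)^2-\sigma^2}\ \ge\ 1-2\sigma^2/u\ \ge\ 1-\tfrac1{8n},
\]
and Lemma~\ref{lem:poisson} applies.

Third, the expected number of steps $\Lambda$ is at most $25n\log_2N$. A step with $\sigma<u$ lowers the expected binary entropy of $p$ by at least $\sigma^2/(2u)=1/(32n)$, because $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$. A step with $\sigma=u$ ends the current halving with probability at least $1/2$. So a halving takes at most $32n\ln2+2\le25n$ steps in expectation.

By a \emph{random step} we mean a nonterminal state of the walk, chosen with probability proportional to its expected number of visits. Let $\omega$ be the law of its answer distribution, and let $\omega^+$ be the law of a uniformly random successor. This is the $\omega^+$ of the theorem. Let $\mu_0$ and $\mu_1$ be the laws of the initial and final answer distributions. Telescoping along the walk gives an identity of signed measures:
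\begin{equation}\label{eq:occupation}
\Lambda(\omega^+-\omega)=\mu_1-\mu_0 .
\end{equation}

\paragraph{Walking at all questions at once.}
For $s\in[0,1]$ let
\[
\nu_s=\tfrac12\omega^++\tfrac12\big((1-s)\mu_0+s\mu_1\big).
\]
Let $F(s)=\E H(\pi)$, where the distributions $\pi(\cdot\mid x)$ are independent with law $\nu_s$. Then $F(0)=\E H(\pl)$ and $F(1)=\E H(\pd)$. Put $\delta=1/\lceil2\Lambda\rceil$ and $\rho=\Lambda\delta\le1/2$. We claim that
\begin{equation}\label{eq:step}
F(s-\delta)-F(s)\le2\qquad(\delta\le s\le1).
\end{equation}

We construct two policies $\pi,\pi'$ and one data set, independently at each question $x$. With probability $1/2$, draw $\pi(\cdot\mid x)=\pi'(\cdot\mid x)$ from $(1-s)\mu_0+s\mu_1$ and take a Poisson$(n)$ sample from it. Otherwise draw a random step. By the second property, the laws of the Poisson samples from its two successors can be written as $\rho Q^0+(1-\rho)Q^\pm$ for distributions $Q^0,Q^+,Q^-$. Let $\pi(\cdot\mid x)$ be a uniformly random successor. With probability $\rho$, let $\pi'(\cdot\mid x)$ be the other successor and draw the data from $Q^0$. With probability $1-\rho$, let $\pi'(\cdot\mid x)=\pi(\cdot\mid x)$ and draw the data from the corresponding $Q^\pm$.

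The pairs $(\pi,\text{data})$ and $(\pi',\text{data})$ have the same law. In each, the policy has independent coordinates of law $\nu_s$, and the data are independent Poisson$(n)$ samples from these coordinates. The midpoint $(\pi+\pi')/2$ has independent coordinates of law $\nu_s-\frac\rho2(\omega^+-\omega)$, which equals $\nu_{s-\delta}$ by \eqref{eq:occupation}. Hence
\[
F(s-\delta)-F(s)=\E\gap(\pi,\pi').
\]

Assign each example to one of $J$ batches uniformly at random, shuffle each batch, and run the algorithm on its first $m$ examples. Given $\pi$, the batches are independent. Each is an i.i.d.\ sample from $\cD\times\pi$ whose size is Poisson with mean at least $20m$. By Chebyshev's inequality a batch has fewer than $m$ examples with probability at most $0.06$. So each run fits $\pi$ with probability at least $0.6$. By Hoeffding's inequality more than half of the runs fit $\pi$, except with probability $e^{-J/50}$. The same holds for $\pi'$ and the same runs. When both events occur, one parameter fits both policies, and their gap is at most $1$ by \eqref{eq:share}. With Lemma~\ref{lem:crude},
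\[
\E\gap(\pi,\pi')\le1+16m^2\cdot2e^{-J/50}\le2,
\]
which proves \eqref{eq:step}. Summing over $s=\delta,2\delta,\dots,1$ and using Lemma~\ref{lem:lists}, we get
\[
\E\big[H(\pu)-H(\pd)\big]\le6+2\lceil50n\log_2N\rceil .
\]
Since $n=O((1+m/M)\log(2m))$ and $\log N=O(\log(2mML))$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}: The Hard Reward Class}\label{app:lower}
\paragraph{Description of the class.}
If $\Delta<160\eps$, take $s=1$ and $q=\lfloor1/(40\eps)\rfloor$. Otherwise take $q=\lceil1/\Delta\rceil$ and let $s$ be the largest power of two not exceeding $(40q\eps)^{-2}$, so that $s\ge4$. In both cases
\begin{equation}\label{eq:parameters}
q\sqrt s\le\frac1{40\eps}\qquad\text{and}\qquad c\kappa\le qs\le\kappa .
\end{equation}
Let $k=\lfloor d/4\rfloor$, $\cX=[q]\times[k]\times[s]$, $M=qks$ and $\cY=\{\pm1\}^L$. Let $\cD$ be uniform, and let $h_1,\dots,h_s\in\{\pm1\}^s$ be the rows of a Hadamard matrix. For $j\in[q]$, $i\in[L]$, $t\in[s]$ and $b\in\{-1,0,1\}^k$, define
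\[
r_{j,i,t,b}\big((j',a,u),y\big)=
\begin{cases}
0&\text{if }j'=j\text{ and }y_i=-b_ah_t(u),\\
1&\text{otherwise.}
\end{cases}
\]
There are at most $qLs3^k\le2^d$ rewards, and under each of them every question has a correct answer. Taking $b=0$ gives the constant reward, so every demonstrator is admissible. Theorem~\ref{thm:entropy} therefore applies to any one-stage reduction with $m$ samples. We show that calibration forces
\begin{equation}\label{eq:large}
\E\big[H(\pu)-H(\pd)\big]\ge qLs/96 .
\end{equation}

\paragraph{Revealing the deterministic demonstrator.}
Let the $\xi_{j,i,t,a}$ be independent standard Gaussians, also independent of the active set and of the inactive distributions. Set
\[
f(j,a,u)_i=\sign\Big(\frac1{\sqrt s}\sum_{t=1}^sh_t(u)\,\xi_{j,i,t,a}\Big).
\]
By orthogonality the arguments of the signs are independent standard Gaussians. So the $f(x)$ are independent and uniform, as required.

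Go through the triples $(j,i,t)$ with $t\le\lceil s/2\rceil$ in lexicographic order, and at each one reveal the vector $\xi=(\xi_{j,i,t,a})_{a\in[k]}$. The current demonstrator is the conditional expectation of $\pd$ given the active set, the inactive distributions and the revealed vectors. It starts at $\pu$.

Fix one step. Let $\pi_\circ$ be the demonstrator before it and $\pi_\xi$ the one after it, so that $\pi_\circ=\E_\xi\pi_\xi$. Put $b_a=\sign\xi_a$ if some question $(j,a,u)$ is active, and $b_a=0$ otherwise. Write $r_\xi=r_{j,i,t,b}$. The demonstrator $\pi_\xi$ is admissible with $r_\xi$. If $s=1$, it is always correct. If $s>1$, its cost is at most $1/q\le\Delta$.

The sum $r_\xi+r_{-\xi}$ does not depend on the answer. Hence, for every policy $\pi$,
\[
\big[V_{r_\xi}(\pi_\xi)-V_{r_\xi}(\pi)\big]+\big[V_{r_{-\xi}}(\pi_{-\xi})-V_{r_{-\xi}}(\pi)\big]=V_{r_\xi}(\pi_\xi)-V_{r_\xi}(\pi_{-\xi})=:G(\xi).
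\]
When $G(\xi)>2\eps$, calibration implies that no parameter fits both $\pi_\xi$ and $\pi_{-\xi}$. By the symmetry of $\xi$, every fixed $\theta$ has excess risk above $1$ at $\pi_\xi$ with probability at least $\frac12\Pr_\xi(G>2\eps)$. Averaging its risk over $\xi$ and taking the infimum over $\theta$ gives
\begin{equation}\label{eq:drop}
H(\pi_\circ)\ge\E_\xi H(\pi_\xi)+\tfrac12\Pr\nolimits_\xi(G>2\eps).
\end{equation}

\paragraph{Each step has a conflict with constant probability.}
For $x=(j,a,u)$, write the argument of the sign as $\mu_x+h_t(u)\xi_a/\sqrt s+Z_x$. Here $\mu_x$ collects the terms with index below $t$, which are revealed, and $Z_x$ those with index above $t$, which are not. Inactive questions contribute nothing to $G$, and subtracting the two probabilities of a correct bit gives
\[
G(\xi)=\frac1M\sum_{x=(j,a,u)\text{ active}}\Pr\nolimits_{Z_x}\big(|\mu_x+Z_x|<|\xi_a|/\sqrt s\big)
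\]
almost surely. Each summand is at least
\[
p_x=\ind\{|\xi_a|\ge1\}\cdot\Pr\nolimits_{Z_x}\big(|\mu_x+Z_x|<1/\sqrt s\big).
\]
We have $p_x\le1.2/\sqrt s$. This is trivial for $s=1$. For $s>1$, the variable $Z_x$ has variance at least $1/2$ and so density at most $1/\sqrt\pi$. Also $\mu_x+Z_x$ is a centered Gaussian of variance at most $1$, independent of $\xi_a$. Therefore $\E p_x\ge0.31\cdot0.68/\sqrt s\ge0.2/\sqrt s$.

There are $M/q$ questions with first coordinate $j$, each active with probability $1/2$. So the variable $W=\frac{q\sqrt s}M\sum_{x=(j,a,u)\text{ active}}p_x$ lies in $[0,1.2]$ and has mean at least $0.1$ over all the randomness. It follows that $\Pr(W>0.05)\ge1/24$. By \eqref{eq:parameters}, $W>0.05$ implies $G>2\eps$.

\paragraph{Conclusion.}
By \eqref{eq:drop}, each step lowers the expected entropy by at least $1/48$, and there are at least $qLs/2$ steps. Revealing the remaining Gaussians cannot raise it, by concavity. This proves \eqref{eq:large}. With Theorem~\ref{thm:entropy} and \eqref{eq:parameters},
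\[
c\kappa L\le(1+m/M)\log^2(2mML).
\]
If $m\ge dL\kappa^2$ there is nothing to prove. Otherwise the logarithm is $O(\log(dL\kappa))$. The hypothesis $\kappa L\ge C\log^2d$, with $C$ large enough, then lets us absorb the term $1$, giving $m/M\ge c\kappa L/\log^2(dL\kappa)$. Finally, $M\ge cd\kappa$.\qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a source $P=\cD\times\pe$. For $w\ge0$ define
\[
\gain(\pi,w)=\E_P\ln\frac{\pi^w(y\mid x)}{\pi(y\mid x)},\qquad
\pen(w)=\sum_rw_r\big(\gamma C_r(\pe)+\eta\big).
\]
Tilts compose, so $\gain(\pi^w,v)=\gain(\pi,w+v)-\gain(\pi,w)$.

\paragraph{The invariant.}
We show that every history of length $t$ that fits $P$ satisfies
\begin{equation}\label{eq:invariant}
\gain(\pi_t,v)\le2t\pen(v)+\tau_t\qquad\text{for all }v\ge0 .
\end{equation}
For $t=0$ the gain is at most $\ln|\cY|\le L=\tau_0$. Assume the claim for $t-1$, and write $\pi=\pi_{t-1}$ and $G=\tau_{t-1}$. Up to an additive constant, the risk at stage $t$ is
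\begin{equation}\label{eq:risk}
\cL(w)=-\gain(\pi,w)+(2t-1)\pen(w)+\Psi(w)\ \ge\ -G+\pen(w)+\Psi(w),
\end{equation}
and $\cL(0)=0$. If $w$ fits, then $\cL(w)\le\tau_t$, and so $\pen(w)\le2L$. For $v\ge0$,
\[
\gain(\pi^w,v)-2t\pen(v)=\cL(w)-\cL(w+v)+\Psi(w+v)-\Psi(w)-\pen(v).
\]
If $\pen(v)\ge G$, then by \eqref{eq:risk} the right side is at most $\tau_t+G-\pen(v)\le\tau_t$. Otherwise $\eta\|w+v\|_1\le3L$. By the choice of $\alpha$, all partial derivatives of $\Psi$ between $w$ and $w+v$ are then at most $\eta$. So $\Psi(w+v)-\Psi(w)\le\pen(v)$, and the right side is at most $\cL(w)-\cL(w+v)\le\tau_t$. This proves \eqref{eq:invariant}.

\paragraph{Calibration.}
Suppose that $C_r(\pe)\le\Delta$ but $C_r(\pi_T)>C_r(\pe)+\eps$. Let $v$ put weight $h=\eps/(2(\eps+\Delta))$ on $r$ and zero elsewhere. For $z\in[0,1]$ we have $e^{-hz}\le1-h(1-h/2)z$. Hence
\[
\gain(\pi_T,v)\ge h(1-h/2)\,C_r(\pi_T)-h\,C_r(\pe),
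\]
and so
\[
\gain(\pi_T,v)-2T\pen(v)>h\Big(\eps-\frac h2(\eps+\Delta)-2T(\gamma\Delta+\eta)\Big)\ge\frac{h\eps}2=\frac1{4\kappa}=\tau_T .
\]
This contradicts \eqref{eq:invariant}.

\paragraph{Learnability.}
Fix a history of length $t-1$ that fits $P$, with $\pi$ and $G$ as above. For $z=(x,y)$, the part of the loss that depends on both $w$ and $z$ is the convex function
\[
\phi(w;z)=\big(1+(2t-1)\gamma\big)\langle w,\mathbf c(z)\rangle+\ln Z_w(x).
\]
Its partial derivatives are
\[
g_r(w;z)=\big(1+(2t-1)\gamma\big)c_r(z)-\E_{y'\sim\pi^w(\cdot\mid x)}c_r(x,y')\ \in[-1,2].
\]
Put $Q(w;z)=\sum_r(w_r+w_0)\,g_r(w;z)^2$.

The empirical objective is strictly convex and coercive, so it has a unique minimizer $w$. Let $w'$ be the minimizer after one example $z$ is replaced by an independent example $z'$. Define
\begin{align*}
A&=\phi(w';z)-\phi(w;z)+\phi(w;z')-\phi(w';z'),\\
D&=\sum_r\big[\kl(w_r+w_0,w'_r+w_0)+\kl(w'_r+w_0,w_r+w_0)\big].
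\end{align*}
The symmetrized Bregman divergence of $\Psi$ is $\alpha D$. Adding the optimality inequalities for $w$ and $w'$ therefore gives $A\ge\alpha mD$. Let $\beta=\alpha m/2$, which is at least $2$ for the $m$ chosen below. Convexity of $\phi$ and Lemma~\ref{lem:fenchel} give
\[
A\le\beta D+\frac{Q(w';z)+Q(w;z')}\beta\le\frac A2+\frac{Q(w';z)+Q(w;z')}\beta .
\]
By exchangeability, $\E A/2$ is the expected difference between the population and empirical risks of $w$. The expected empirical minimum is at most the population minimum. So the expected excess risk $e$ of $w$ satisfies
\begin{equation}\label{eq:stability}
e\le\frac{\E A}2\le\frac4{\alpha m}\,\E Q(w;z').
\end{equation}

To bound $Q$, note that $g_r^2\le4$ and $g_r^2\le4c_r(z)+\E_{y'\sim\pi^w(\cdot\mid x)}c_r(x,y')$. Nonnegativity of $D_{\mathsf{KL}}(\pi^w\|\pi)$ gives $\E_{y'\sim\pi^w(\cdot\mid x)}\langle w,\mathbf c(x,y')\rangle\le-\ln Z_w(x)$. Also $-\E_x\ln Z_w(x)=\gain(\pi,w)+\sum_rw_rC_r(\pe)$. Thus, for fixed $w$,
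\[
\E_{z'}Q(w;z')\le5\sum_rw_rC_r(\pe)+\gain(\pi,w)+4|\cR|w_0\le\frac6\gamma\pen(w)+2G .
\]
The last step uses \eqref{eq:invariant}, $2T\le1/\gamma$ and $4|\cR|w_0=\tau_T\le G$. By \eqref{eq:risk} and $\cL(0)=0$, the quantity $\pen(w)$ is at most $G$ plus the excess risk of $w$. Substituting into \eqref{eq:stability},
\[
e\le\frac{32}{\alpha\gamma m}\,(G+e).
\]
Here $e$ is finite because $P$ has finite support. Take
\[
m=\big\lceil128\,(4\kappa L)^{1/T}/(\alpha\gamma)\big\rceil .
\]
Then $e\le G/(3(4\kappa L)^{1/T})=\tau_t/3$, and by Markov's inequality $w$ fits $P$ with probability at least $2/3$. Since $1/(\eta\gamma)=256T^2\kappa$, this $m$ has the stated order.

With $Tm$ samples the same calculation gives $e\le\tau_t/(3T)$. By a union bound the whole history then fits $P$ with probability at least $2/3$, and calibration completes the proof.
\end{proof}

\end{document}
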